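# Simulating a Diffusion Transition with an Approximate Deterministic Flow Map: A Cube-Root Law for Parallel Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic flow map, such as a Mean Flow, generates an unconditional sample in one evaluation. Stochastic Transition-Map Distillation (STMD) trains a conditional Mean Flow in order to sample a transition of the reverse SDE at the same cost. We ask how far this conditional training can be replaced by inference-time computation with a deterministic model. We consider data of radius $O(\sqrt d)$ in $\mathbb R^d$ and the exact flow of a velocity field whose values and divergence are accurate in mean square. The flow may be queried in both time directions, together with its Jacobian.

At a small constant signal-to-noise ratio and for $r\lesssim(d/\log d)^{1/3}$, every algorithm with $r$ parallel rounds and $\exp(cd/r^3)$ calls fails on some model with error $\exp(-cd/r^3)$. Its conditional Wasserstein error is nearly that of outputting the origin. Conversely, for every data distribution in this class and sufficiently small inverse-polynomial model error, $\widetilde O(d^{1/3})$ rounds simulate a transition to constant average total variation error, up to signal-to-noise amplitude $d$. The worst-case round complexity in this model is therefore $\widetilde\Theta(d^{1/3})$. The best general bounds known to us for score access are $\widetilde O(\sqrt d)$.

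## 1 Introduction and Motivation

Flow-map models replace the numerical integration of a generative ODE by a single evaluation [1, 2]. Posterior inference and reward alignment need more than this. Given a noisy state, they need a draw from the conditional law of a cleaner state.

Rapakoulias, Garud, Zhu and Tsiotras [3] supply such draws with STMD, a Mean Flow that takes the noisy state as an additional input. Their Theorem 1 shows that an accurate unconditional Mean Flow samples the data in one step. Their Corollary 1 shows that a conditional Mean Flow with loss $\varepsilon$ samples the denoising posterior in one step, with expected squared Wasserstein error at most $e\varepsilon$.

A natural improvement would obtain the second conclusion from the first kind of model. For velocities this is free, since the conditional velocity is a reparametrization of the unconditional one [4]. For finite-time maps, one can try re-noising, importance weights or particle methods [5]. We determine the parallel cost of the best such conversion.

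Our contributions, all in the access model of Section 2.2, are the following.

- **A lower bound.** We construct data on which an $r$-round conversion needs $\exp(\Omega(d/r^3))$ calls to improve appreciably on a constant output. This holds at a small constant signal-to-noise ratio and for $r\lesssim(d/\log d)^{1/3}$ (Theorem 1).
- **A matching sampler.** At constant accuracy and with polynomially small model error, we simulate transitions in $\widetilde O(d^{1/3})$ rounds of $\widetilde O(d^{1/3})$ calls. The data must be bounded but need not be smooth (Theorem 2).

## 2 Preliminaries

### 2.1 Flow Maps and Transition Maps

Let $x\sim\mu$, where $\mu$ is supported in the centered ball of radius $R=4\sqrt d$. The letters $Z,Z'$ denote independent standard Gaussian vectors. We index the forward diffusion $x_t=\alpha_tx+\sigma_tZ$ by $a=\alpha_t/\sigma_t$ and divide the state by $\sigma_t$. The state at level $a$ is then $ax+Z$, with density $q_a$.

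Let $m_a(\zeta)$ and $\Sigma_a(\zeta)$ be the mean and covariance of $x$ given $ax+Z=\zeta$, and let $\operatorname{mmse}(a)=\mathbb E\operatorname{tr}\Sigma_a\le\min\{R^2,d/a^2\}$. We use the standard identities [6, 7]

$$
\nabla\log q_a=am_a-\zeta,\qquad Dm_a=a\Sigma_a,
$$
$$
\frac{d}{da}I(x;ax+Z)=a\operatorname{mmse}(a),\qquad \frac{d}{da}\operatorname{mmse}(a)=-2a\,\mathbb E\|\Sigma_a\|_F^2. \tag{1}
$$

The probability flow is $d\zeta/da=m_a(\zeta)$. Its flow map $\Phi_{a\to a'}$ carries $q_a$ to $q_{a'}$. Since $Dm_a\succeq0$, it is 1-Lipschitz when $a'\le a$. The Mean Flow $u$ is the same object in other coordinates:

$$
z-(s-r)u(z,r,s)=r\,\Phi_{(1-s)/s\to(1-r)/r}(z/s).
$$

For $a_0<a_1$, let $K_{a_0\to a_1}(\cdot|y)$ be the transition kernel of the reverse SDE. It is the law of the diffusion at level $a_1$ given its value $y$ at level $a_0$. We write $\mu(\cdot|y)$ for the posterior of $x$.

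We write $\|\cdot\|_1$ for the $L^1$ distance of densities and $\mathsf H(f,g)=\|\sqrt f-\sqrt g\|_2$. Then $\mathsf H^2\le \mathrm{KL}$ and $\mathsf H^2\le2\,\mathrm{TV}$.

### 2.2 Access Model

A *model* is a field $\hat m_a(\zeta)$, $a\ge0$, with $\|\hat m\|\le R$. We require $\hat m$ and $D\hat m$ to be continuous, apart from finitely many jumps in $a$. The model is *$\varepsilon$-accurate* if

$$
\int_0^{2d}\mathbb E_{q_a}\Big[\|\hat m_a-m_a\|^2+|\operatorname{div}(\hat m_a-m_a)|^2\Big]\,da\le\varepsilon^2. \tag{2}
$$

Let $\hat\Phi$ be the exact flow of $\hat m$, that is, its perfect distillation.

A *call* specifies any $\zeta$ and any $a,a'\ge0$. It returns $\hat\Phi_{a\to a'}(\zeta)$, the Jacobian of this map at $\zeta$, and $\hat m_a(\zeta)$. An algorithm receives $y\sim q_{a_0}$ and makes calls in *rounds*. The calls in a round may depend on $y$, on private randomness and on answers from earlier rounds. Other computation is free.

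Unconditional sampling is easy in this model. For $a\le2d$, the single call $\hat\Phi_{0\to a}(Z)$ samples $q_a$ within total variation $d\varepsilon$ (Lemma 6).

## 3 Transitions from Deterministic Flow Maps

### 3.1 A Lower Bound for Every Conversion

**Theorem 1.** *Fix $a_0\in(0,1/10]$. There are $c>0$ and $d_0$, depending only on $a_0$, with the following property. Let $d\ge d_0$, $a_1\in[1,d]$, and*

$$
1\le r\le c\,(d/\log d)^{1/3},\qquad \varepsilon=\exp(-cd/r^3).
$$

*For every algorithm with at most $r$ rounds and $1/\varepsilon$ calls, there are a data law $\mu$ with $\mathbb E\|x\|^2\le(1+a_0)d$ and an $\varepsilon$-accurate model on which the output law $\hat p(\cdot|y)$ satisfies*

$$
\mathbb E_y\,\mathcal W_2^2\big(\hat p(\cdot|y),\mu(\cdot|y)\big)\ge(1-7a_0)d,\qquad
\mathbb E_y\,\mathrm{TV}\big(\hat p(\cdot|y),K_{a_0\to a_1}(\cdot|y)\big)\ge1-\varepsilon .
$$

Outputting the origin has squared Wasserstein error at most $(1+a_0)d$, so the leading constant is sharp as $a_0\to0$. An exact conditional Mean Flow has zero error after one evaluation. Thus no conversion with a bounded number of rounds and subexponentially many calls can reproduce the guarantee of [3, Corollary 1].

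The hard distribution is uniform on the leaves of a random tree. Each edge consists of two codewords, which lie in hidden orthogonal subspaces and are selected at slightly different noise levels. Under the posterior, the two codewords are equally correlated with $y$. A deterministic trajectory through an unexplored node gives them different correlations. It then continues down a subtree of negligible posterior mass, so each round advances only one level.

### 3.2 A Multilevel Sampler

Write $y=a_0x+Z$ and introduce a second observation $w=bx+Z'$. Let $\Pi_b$ be the joint density of $(y,w)$. With $a=(a_0^2+b^2)^{1/2}$, rotate to

$$
\zeta=\frac{a_0y+bw}{a},\qquad \xi=\frac{by-a_0w}{a}. \tag{3}
$$

Under $\Pi_b$, we have $\zeta\sim q_a$, and $\xi$ is an independent standard Gaussian. Moreover, $\zeta$ given $y$ has law $K_{a_0\to a}(\cdot|y)$. It therefore suffices to sample $w$ given $y$.

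Replacing $q_a$ by the density of $\hat\Phi_{0\to a}(Z)$ gives a density $\hat\Pi_b$, which one call evaluates.

**Substeps.** For $I=[b,b']$, put $a_+=(a_0^2+b'^2)^{1/2}$ and $a_-=(a_0^2+bb')/a_+$. Define

$$
A_I(w)=\frac1{b'}\left[a_+\,\hat\Phi_{a_+\to a_-}\!\Big(\frac{a_0y+b'w}{a_+}\Big)-a_0y\right]. \tag{4}
$$

This map approximately carries $\Pi_{b'}$ to $\Pi_b$ with $y$ fixed. The map and its inverse each cost one call.

**Steps.** Let $\delta$ be the target error, and set

$$
L=\log(2d/\delta),\qquad N=\max\{4,\lceil d^{1/3}\rceil\},\qquad B=\max\{1,a_0\},\qquad h=B/N.
$$

Step $j\in\{2,\dots,N-1\}$ takes $w$ at $b=jh$ to a point $w'$ at $b=(j+1)h$. It first re-noises $w$ to a level $\tau$, and then moves forward. For $j\ge3$, $\tau$ is uniform on $[(j-2)h,(j-1)h]$. For $j=2$ we take $\tau=0$, so that step needs no input. Put $\rho=\tau/(jh)$ and $v=1-\rho^2$.

Each step is computed at resolutions $n=1,2,4,\dots,n_*$, where $n_*$ is a sufficiently large power of two of order $NL/\delta$. A *dyadic interval* is $[ig,(i+1)g]$ with $g=h2^{-l}$ and integers $i,l\ge0$. Fix a dyadic length $g_*$ of order $h(\delta/d)^{C_1}$, for a large constant $C_1$.

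At resolution $n$, partition $[\tau,(j+1)h]$ into maximal dyadic intervals with lengths in $[g_*,h/n]$, and at most one leftmost interval shorter than $g_*$. Let $A^{(n)}$ apply their substeps in turn, starting from the rightmost interval. Define

$$
Q_n(w')=\mathcal N\big(A^{(n)}w';\rho w,vI\big)\,|\det DA^{(n)}(w')|,
$$
$$
k_n(w')=Q_n(w')\min\left\{4,\ \frac{\hat\Pi_{(j+1)h}(y,w')}{\hat\Pi_\tau(y,A^{(n)}w')\,|\det DA^{(n)}(w')|}\right\}. \tag{5}
$$

We can sample $Q_n$, and evaluate $Q_n$ and $k_n$, in $O(n+L)$ rounds.

> **Algorithm 1: one step at all resolutions.** Draw $\tau$ and set $\Lambda=C_1L$. For $n=1,2,4,\dots,n_*$:
> 1. Draw $\mathrm{Poisson}(4\Lambda)$ points. Each has a location $w'\sim Q_n$, a height uniform on $[0,4Q_n(w')]$, and a time uniform on $[0,\Lambda]$.
> 2. Discard the new points lying under the graph of $4Q_{n'}$ for an earlier resolution $n'$. Store the rest.
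> 3. Report the location of the earliest stored point under the graph of $k_n$, or $0$ if there is none.

> **Algorithm 2: pipelined sampling.** Start step 2. Whenever step $j$ makes its first report or changes its report, cancel all later steps. If $j<N-1$, start step $j+1$ from that report with fresh randomness. Run all live steps in parallel. When all have finished, return the last report of step $N-1$.

Algorithm 2 is one *phase*. Through (3), it moves from level $a_0$ to level $(a_0^2+B^2)^{1/2}$. We repeat phases until level $a_1$ is passed, and return to $a_1$ with the Gaussian bridge of the forward diffusion.

### 3.3 Convergence Theory

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $0<a_0<a_1\le d$, $\delta\in(0,1/2]$ and $\varepsilon\le(\delta/d)^C$. For every $\mu$ supported in the ball of radius $4\sqrt d$ and every $\varepsilon$-accurate model, the sampler above, with the cutoffs specified in the proof, satisfies*

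$$
\mathbb E_y\,\mathrm{TV}\big(\hat p(\cdot|y),K_{a_0\to a_1}(\cdot|y)\big)\le\delta .
$$

*It uses $O(d^{1/3}L^4/\delta)$ rounds and $O(d^{1/3}L^3)$ calls per round.*

To sample the clean posterior, take $a_1=d$, divide the output by $d$ and project onto the ball. The expected squared Wasserstein error is at most $64\delta d+1/d$.

The exponent comes from the following balance. Resolution $n$ of step $j$ costs about $n$ rounds. It is wrong with probability $O((1+\kappa_j)/n)$, where $\sum_j\kappa_j=O(d/N^2)$. The expected delay is therefore $\widetilde O(N+d/N^2)$, which is smallest at $N\asymp d^{1/3}$.

Taking $r$ to be a small multiple of $(d/\log d)^{1/3}$ in Theorem 1 gives the following.

**Corollary 1.** *Fix $\delta\in(0,1/2]$ and a sufficiently large constant $p$. With $d^{-p}$-accurate models and at most $d^p$ calls, the worst-case number of rounds needed to sample $K_{a_0\to a_1}$, $0<a_0<a_1\le d$, to average total variation error $\delta$ is $\widetilde\Theta(d^{1/3})$.*

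## 4 Related Literature

**Stochastic and deterministic flow maps.** STMD [3], Meta Flow Maps [8] and Posterior Diamond Maps [5] learn one-step posterior samplers. Potaptchik et al. [8] observe that one deterministic evaluation cannot represent a posterior. Holderrieth et al. [5] also reweight re-noised evaluations of a deterministic map, and leave the theoretical comparison of their two designs open. Xu et al. [9] prove weight collapse for a particular importance sampler. Theorem 1 covers every algorithm in our access model.

**Lower bounds with score access.** Xun and Price [10] use random codebooks with narrow critical windows to prove a $\widetilde\Omega(\sqrt d)$ query bound. Kou and Wang [11] prove a $\widetilde\Omega(d^{1/3})$ round bound, building on Anari, Gao and Rubinstein [12]. Theirs is the closest construction to ours. Staggered codebook rates, gates that hide later blocks, exposure of one block per round, and the arithmetic behind the exponent all appear in [11].

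These results concern unconditional sampling, which takes one call here, because a flow-map call crosses every critical window. Our additions are independent codebooks at every node of a tree and paired codewords in hidden subspaces. Together they make a complete trajectory uninformative about the posterior.

**Upper bounds with score access.** Anari et al. [13] sample bounded distributions in $\widetilde O(\sqrt d)$ rounds. Chen et al. [14] obtain $\widetilde O(\sqrt d)$ queries with mean-square accurate scores. With exact scores, both also apply to denoising posteriors. Theorem 2 improves this dependence on dimension, measured in rounds, by using the stronger oracle.

**Algorithmic ingredients.** Alternating noise with a deterministic flow is the idea of Restart sampling [15]. Speculative diffusion sampling appears in [13, 16], and coupled resolutions are the basis of multilevel Monte Carlo [17]. Algorithm 1 uses the standard correlated-sampling coupling [18]. The work in Theorem 2 is the $1/n$ error bound of Lemma 4, which needs no smoothness of the data.

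## 5 Conclusions and Limitations

In our access model, simulating one stochastic transition from a deterministic flow map takes $\widetilde\Theta(d^{1/3})$ rounds in the worst case. The conditioning in STMD therefore saves a polynomial amount of depth that parallel inference cannot recover.

We count calls, and do not compare network sizes or training costs. The lower bound uses a model that is accurate on the data distribution, as in [10, 11], and is not claimed for the exact flow at all points. Our accuracy condition concerns the velocity and its divergence, so it differs from the Mean Flow loss of [3]. The sampler needs both time directions and Jacobian determinants. We do not claim that its dependence on $\delta$ or its total number of calls is optimal.

---

# Supplementary Material

- Appendix A proves the two theorems.
- Appendix B proves three auxiliary lemmas, which do not depend on Appendix A.

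## A Proofs of the Main Results

### A.1 Proof of Theorem 1

Constants in this subsection may depend on $a_0$, except those in $O(\omega)$, which are absolute. For a large absolute constant $C_0$, set

$$
T=\lceil r/a_0\rceil,\qquad k=\Big\lfloor\frac d{2T}\Big\rfloor,\qquad \omega=\frac{a_0^2}{C_0T},\qquad
\theta_l=2a_0+\frac{la_0}{2T}\quad(1\le l\le2T).
$$

The *windows* $[\theta_l-\omega,\theta_l+\omega]$ are disjoint.

Call a quantity *negligible* if it is at most $d^Ce^{-c'k\omega^2}$. Since $k\omega^2$ is of order $d/r^3$, every negligible quantity below is at most $\varepsilon^{10}$ when the constant $c$ of the theorem is small. "With high probability" means outside an event of negligible probability.

Write $\bar x=x/\|x\|$ and $\varrho(a)=a/\sqrt{1+a^2}$. Note that $\varrho'\ge3/4$ on $[0,0.4]$.

**The data.** Split $\mathbb R^d$ into $T$ blocks of dimension $2k$. The data and the model vanish on any leftover coordinates.

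Consider a tree of depth $T$. Independently, each node of depth $j-1$ receives the following *node data*:

- a uniformly random decomposition of block $j$ into orthogonal $k$-dimensional subspaces $E_1,E_2$, called its *halves*;
- for $i=1,2$, a codebook $\mathcal C_i$ of $\lceil(1+\theta^2)^{k/2}\rceil$ independent standard Gaussian vectors in $E_i$, where $\theta=\theta_{2j-2+i}$ is the *threshold* of that half.

Its children are indexed by pairs $(x_1,x_2)\in\mathcal C_1\times\mathcal C_2$. The corresponding edge places $x_1+x_2$ in block $j$. Let $\mu$ be uniform on the resulting leaf vectors.

There are at most $\exp(4.6a_0^2d)$ leaves, and each is marginally standard Gaussian in dimension $2kT$. By chi-square tails and a union bound, with high probability

$$
\text{every leaf has norm at most }2\sqrt d. \tag{6}
$$

A random leaf has squared norm at most $(1+a_0/2)d$ with high probability. Together with (6) and Markov's inequality, this gives $\mathbb E_\mu\|x\|^2\le(1+a_0)d$ with high probability.

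**The model.** Fix a smooth nondecreasing function $\psi$ that equals $0$ below $2/3$ and $1$ above $3/4$. On block $j$, define the radial field

$$
\nu(\zeta_j)=\left[1-\psi\Big(\frac{\|\zeta_j\|^2}{8k(1+a^2)}\Big)\right]\frac{a\zeta_j}{1+a^2}.
$$

Consider a half $E$ with codebook $\mathcal C$ and threshold $\theta$. Let $z$ and $\nu_E$ be the projections of $\zeta_j$ and $\nu(\zeta_j)$ on $E$. Give each $x\in\mathcal C$ the *gate*

$$
\gamma_x=\mathbf 1_{\{a>\theta+\omega\}}\ \psi\left(\frac{e^{k\langle z,\bar x\rangle}}{\sum_{x'\in\mathcal C}e^{k\langle z,\bar x'\rangle}}\right).
$$

Only a unique maximizer of $\langle z,\bar x\rangle$ can have a positive gate.

Let $m_a^{\mathcal C}$ be the denoiser of the uniform law on $\mathcal C$, and put

$$
F_E=\begin{cases}
0,&a<\theta-\omega,\\
\psi(\|z\|^2/k)\,\big(m_a^{\mathcal C}(z)-\nu_E\big),&|a-\theta|\le\omega,\\
\sum_{x\in\mathcal C}\gamma_x\,(x-\nu_E),&a>\theta+\omega.
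\end{cases}
$$

For a node $u$, let $G_u$ be the product of the gates of all codewords on the path to $u$. Call $u$ *active* if $G_u>0$. Block $j$ of the model is

$$
\hat m_a(\zeta)_j=\nu(\zeta_j)+\sum_{\operatorname{depth}(u)=j-1}G_u\,\big(F_{E_1(u)}+F_{E_2(u)}\big). \tag{7}
$$

At each $(a,\zeta)$ the active nodes form a path. In each of their halves, $\hat m$ is a convex combination of $\nu_E$ and a point of $\operatorname{conv}\mathcal C$. Except at the last node, that point is the codeword on the path. These points therefore form a convex combination of truncated leaves.

Since $\|\nu(\zeta_j)\|^2\le6k$, on (6) we have $\|\hat m\|\le\sqrt{3d}+2\sqrt d\le R$. Differentiating (7) also gives $\|D\hat m\|\le d^C$.

**Lemma 1 (accuracy).** *With high probability over the tree, the model is $\varepsilon$-accurate. The joint law of the tree and $y\sim q_{a_0}$ is within negligible total variation of a law under which they are independent.*

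*Proof.* Fix $a\le2d$. Call a half *past*, *current* or *future* according to whether its window lies below $a$, contains $a$, or lies above $a$. Obtain $\tilde x$ from a random leaf $x$ by replacing its future codewords with fresh standard Gaussians in their subspaces.

Let $a'\le a+\omega/2$, and make the replacements one at a time, starting from the last. When a codeword is replaced, the later coordinates are already Gaussian and independent of it. Lemma 5(a) then applies at that node. Hence

$$
\mathbb E_{\rm tree}\,\mathrm{TV}\big(\operatorname{law}(a'x+Z),\operatorname{law}(a'\tilde x+Z)\big)\ \text{is negligible.} \tag{8}
$$

At $a=a'=a_0$ every half is future, which proves the second claim.

Put $\zeta=ax+Z$ and $W=(\omega/2)x+Z'$. This pair is a rotation of $(a'x+Z,Z')$ with $a'=(a^2+\omega^2/4)^{1/2}$, so (8) applies to its joint law. Also,

$$
\mathbb E[W|\zeta]=\tfrac\omega2m_a(\zeta),\qquad \operatorname{Cov}(W|\zeta)=I+\tfrac{\omega^2}4\Sigma_a(\zeta). \tag{9}
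$$

In each past half on the true path, Gaussian concentration shows that the cosine between $z$ and the true codeword is at least $\varrho(\theta+\omega)-\omega/10$ with high probability. It suffices to check this at $a=\theta+\omega$, since the cosine increases with $a$. By Lemma 5(b), all other cosines are at most $\varrho(\theta)+\omega/10$.

The margin is thus at least $\omega/2$. With high probability, $\|z\|^2>3k/4$ in every past or current half, and $\|\zeta_j\|^2<5k(1+a^2)$ in every block. The true codeword's exponent in the gate then exceeds every other by at least $k$. So all true past gates equal $1$ near $\zeta$.

On this event, $\zeta$ determines the past codewords. Moreover, (7) coincides near $\zeta$ with the denoiser of $\tilde x$ conditioned on those codewords.

It follows that, with high probability, the following three conditional laws of $W$ are within negligible total variation:

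1. its law given $\zeta$, with signal $x$;
2. its law given $\zeta$, with signal $\tilde x$;
3. its law given $\zeta$ and the past codewords, with signal $\tilde x$.

On (6) and the norm bounds above, their fourth moments are at most $d^C$. By Cauchy–Schwarz, their means and covariances differ negligibly. Apply (9) and $Dm_a=a\Sigma_a$ to the first and third laws. This shows that $\hat m_a-m_a$ and its Jacobian are negligible with high probability.

Both are always at most $d^C$ on (6). Integrating over $a\le2d$ and applying Markov's inequality proves the first claim. $\square$

Call an edge $(x_1,x_2)$ in block $j$ *valid* if

$$
\|y_j\|\le2\sqrt k\qquad\text{and}\qquad\big|\langle\bar x_i,y_j\rangle/\sqrt k-a_0\big|\le\omega\quad(i=1,2).
$$

A node is valid if all edges on its path are valid. The leaf that generated $y$ is valid with high probability, because its codewords satisfy $\langle\bar x_i,y_j\rangle=a_0\|x_i\|+\mathcal N(0,1)$.

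**Lemma 2 (one call).** *The trajectory of a call activates at most one node at each depth. The answer depends only on the data of activated nodes. The activated node $u$ of depth $j-1$, if any, is determined by the call and the data at smaller depths. If these and $y$ are fixed and the data of $u$ are drawn afresh, then with high probability the call activates no valid child of $u$.*

*Proof.* We argue by induction on depth. By (7), the earlier blocks determine $u$ and the value of $G_u$ along the trajectory.

In each half of $u$, the trajectory satisfies

$$
\dot z=\lambda(a)z+V(a),
$$

where $\lambda$ is a scalar. The term $V$ has three properties.

- Before the window, $V=0$.
- In the window, $\|V\|\le\max_{x\in\mathcal C}\|x\|$, and $V=0$ unless $\|z\|^2\ge2k/3$.
- After the window, $V=0$ near every $z$ at which the maximizer of $\langle z,\bar x\rangle$ is not unique.

The points of the third kind form a closed cone, near which the direction of $z$ is constant. After the window the trajectory can neither enter nor leave this cone. Hence either no gate ever opens, or the maximizer is constant. In the latter case we call it the *label* of the half. At most one child is therefore activated.

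Where $G_{u'}=0$, its gradient also vanishes, because $G_{u'}\ge0$. Inactive nodes thus affect neither the field nor its Jacobian along the trajectory. This proves the first three statements.

For the last, let $e$ be the initial direction of block $j$. If that block starts at zero, it stays there and no gate opens. Let $e_i$ be the normalized projection of $e$ on $E_i$, and put $s=\langle e,y_j\rangle/\sqrt{2k}$. We may assume $\|y_j\|\le2\sqrt k$.

With high probability, a random projection of half the dimension gives a fixed unit vector squared norm $1/2+O(\omega)$. By polarization,

$$
\langle e_i,y_j\rangle/\sqrt k=s+O(\omega),\qquad i=1,2. \tag{10}
$$

With high probability, all codewords of $u$ have norm at most $2\sqrt k$. The direction of $z$ then moves by at most $5\omega$ during its window, and does not move before it. If the call starts after the window, the label is the maximizer for $e_i$ itself. In either case the label $x_i$ maximizes $\langle e_i,\bar x\rangle$ up to $10\omega$. Lemma 5(b) gives

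$$
\langle\bar x_i,e_i\rangle=\varrho_i+O(\omega),\qquad \varrho_i=\varrho(\theta_{2j-2+i}). \tag{11}
$$

Condition on $E_1,E_2$. Rotating $\mathcal C_i$ within $E_i$ about the axis $e_i$ preserves its law and fixes the initial point. Since $\nu$ is radial, this rotates the trajectory and the label. The component of $\bar x_i$ orthogonal to $e_i$, taken to be zero if there is no label, is therefore spherically symmetric. Its inner product with $y_j$ is $O(\omega\sqrt k)$ with high probability.

Combining this with (10) and (11),

$$
\langle\bar x_i,y_j\rangle/\sqrt k=\varrho_is+O(\omega),\qquad i=1,2.
$$

Validity would give $\varrho_is=a_0+O(\omega)$ for both $i$, and hence $a_0(\varrho_2-\varrho_1)=O(\omega)$. But

$$
a_0(\varrho_2-\varrho_1)\ge\frac{3a_0^2}{8T}=\frac{3C_0}8\,\omega .
$$

This is a contradiction when $C_0$ is large. $\square$

**Completing the proof.** By Lemma 1, we may analyze the algorithm with $y$ independent of the tree, at negligible cost.

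Let $\mathcal F_t$ be generated by $y$, the algorithm's randomness, all node data at depths below $t$, and all data in subtrees rooted at invalid nodes of depth $t$. These $\sigma$-fields increase with $t$. Given $\mathcal F_t$, the subtrees rooted at valid nodes of depth $t$ retain their original law.

Modify the interaction so that a call in round $t+1$ receives a dummy answer if it activates a valid node of depth $t+1$. By induction and Lemma 2, the calls of round $t+1$ are $\mathcal F_t$-measurable and their answers are $\mathcal F_{t+1}$-measurable. Each call receives a dummy answer with negligible probability. There are at most $1/\varepsilon$ calls. So, except with probability $\varepsilon^8$, the true output equals an $\mathcal F_r$-measurable point $\hat x$.

Given $\mathcal F_r$, consider a leaf below a valid node of depth $r$. Its last $T-r$ blocks form a standard Gaussian vector. Projecting away the direction of $\hat x$ in those blocks shows that its squared distance from $\hat x$ is at least a $\chi^2_n$ variable, with $n=2k(T-r)-1\ge(1-a_0)d-2T-1$.

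Use $\mathbb P(\chi_n^2\le n-2\sqrt{nt})\le e^{-t}$ with $t=5a_0^2d$, and take a union bound over leaves. With high probability,

$$
\|\hat x-x\|^2\ge(1-6a_0)d\quad\text{for every valid leaf }x. \tag{12}
$$

Next apply Lemma 2 to the call $(\hat x,a_1,a_1)$. With high probability, $\hat x$ activates no valid node of depth $r+1$. In contrast, the true diffusion state at level $a_1\ge1$ activates its entire generating path with high probability, by the gate estimate in Lemma 1. That path is valid with high probability.

By Markov's inequality, some tree satisfies (6), the moment bound and (2), and has all the remaining failure probabilities summing to at most $\varepsilon$. Fix such a tree.

The activation test gives the total variation bound. Under any coupling, the posterior sample is a valid leaf and the output satisfies (12) with probability at least $1-\varepsilon$, averaged over $y$. The expected squared Wasserstein distance is therefore at least $(1-\varepsilon)(1-6a_0)d\ge(1-7a_0)d$. $\square$

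### A.2 Proof of Theorem 2

Constants in this subsection are absolute. Let $m_b^y(w)=\mathbb E[x|y,w]$ under $\Pi_b$, and let $P_{b'\to b}$ be the flow of $dw/db=m_b^y(w)$. This is the probability flow of $\mu(\cdot|y)$. It carries $\Pi_{b'}$ to $\Pi_b$ and is 1-Lipschitz for $b\le b'$. We use it only in the analysis.

**Lemma 3 (one substep).** *Let $I=[b,b']$ and $g=b'-b$, with $a_+\le2d$ as in (4). Put $\Delta_I=\operatorname{mmse}(a_-)-\operatorname{mmse}(a_+)$ and $\varepsilon'=C\,(d+d/b')^C\sqrt\varepsilon$. Then*

$$
\mathsf H\big((A_I)_\#\Pi_{b'},\Pi_b\big)\le g\sqrt{\Delta_I}+\varepsilon', \tag{13}
$$
$$
\mathbb E_{\Pi_{b'}}\|A_I(w)-P_{b'\to b}(w)\|\le2g\sqrt{g\Delta_I/b'}+\varepsilon'. \tag{14}
$$

*Proof.* First suppose that $\hat\Phi=\Phi$.

*Error in law.* Use the coordinates (3) belonging to $b'$ for both laws. Under $\Pi_b$,

$$
\zeta=a_-x+Z,\qquad\xi=\beta x+Z',\qquad\beta=a_0g/a_+\le g,
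$$

and $a_-^2+\beta^2=a_0^2+b^2\le a_+^2$.

Let $\bar m$ be the average of $m_s$ over $s\in[a_-,a_+]$ along a flow line. The substep sends $\zeta$ to $\Phi_{a_+\to a_-}(\zeta)$ and keeps $y$ fixed, so it adds $\beta\bar m$ to $\xi$. Under $(A_I)_\#\Pi_{b'}$, therefore, $\zeta\sim q_{a_-}$ and $\xi|\zeta\sim\mathcal N(\beta\bar m,I)$. Hence

$$
\mathrm{KL}\big(\Pi_b\,\|\,(A_I)_\#\Pi_{b'}\big)=\frac{\beta^2}2\Big(\operatorname{mmse}(a_-)+\mathbb E\|m_{a_-}-\bar m\|^2\Big)-I(x;\xi|\zeta).
$$

By (1), $I(x;\xi|\zeta)\ge\frac{\beta^2}2\operatorname{mmse}(a_+)$. By Lemma 7 and Jensen's inequality, $\mathbb E\|m_{a_-}-\bar m\|^2\le\Delta_I$. The divergence is at most $g^2\Delta_I$, which proves (13).

*Error in position.* For $\sigma\in[b,b']$, put $w_\sigma=P_{b'\to\sigma}(w)$ and $z_\sigma=A_{[b,\sigma]}(w_\sigma)$. This path joins $P_{b'\to b}(w)$ to $A_I(w)$. In this calculation $a_\pm$ and $\bar m$ refer to $[b,\sigma]$, and $(\zeta,\xi)$ are the coordinates (3) of $(y,w_\sigma)$. We have

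$$
\frac{d\zeta}{d\sigma}=\frac\sigma{a_+}m_{a_+}(\zeta)-\frac{a_0}{a_+^2}\xi,\qquad
\frac{da_-}{d\sigma}=-\frac{a_0^2(\sigma-b)}{a_+^3},\qquad a_+-a_-=\frac{\sigma(\sigma-b)}{a_+}.
$$

Let $J=D\Phi_{a_+\to a_-}(\zeta)$. Differentiating (4), using $\partial_{a_+}\Phi_{a_+\to a_-}=-Jm_{a_+}$, gives

$$
\frac{dz_\sigma}{d\sigma}=\frac{a_0}{a_+\sigma}(I-J)\xi+\frac{a_0^2(\sigma-b)}{a_+^2\sigma}\,(\bar m-m_{a_-}), \tag{15}
$$

where $m_{a_-}$ is evaluated on the flow line of $\zeta$.

Now $I-J=\int_{a_-}^{a_+}s\,\Sigma_s\,D\Phi_{a_+\to s}\,ds$, and the last factor is a contraction. Cauchy–Schwarz and (1) give

$$
\mathbb E\|I-J\|_F^2\le\frac{a_+^2-a_-^2}2\cdot\frac{\Delta_I}2\le\frac{\sigma(\sigma-b)\Delta_I}2 .
$$

Here we used that the interval $[a_-,a_+]$ grows with $\sigma$.

Since $(y,w_\sigma)\sim\Pi_\sigma$, the vector $\xi$ is standard Gaussian and independent of $J$. The $L^2$ norm of (15) is therefore at most

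$$
2\sqrt{(\sigma-b)\Delta_I/\sigma}\le2\sqrt{g\Delta_I/b'}.
$$

Integrating over $\sigma$ proves (14).

*Model error.* Lemma 6(b) shows that replacing $\Phi$ by $\hat\Phi$ changes (14) by at most $\varepsilon'$.

For (13), Hellinger distance is invariant under bijections, so it suffices to compare the images of $\Pi_b$ under the two inverse substeps. In coordinates $(\zeta,y)$, these maps act only on $\zeta\sim q_{a_-}$. Under $\Pi_b$,

$$
y=\big(a_0\zeta+b'(\beta x+Z')\big)/a_+ .
$$

Its conditional law is $(a_0/b'+a_-R)$-Lipschitz in $\zeta$ for total variation. The first term accounts for the Gaussian shift and the second for the tilt of the posterior of $x$.

By Lemma 6, the two images differ in total variation by at most $d\varepsilon+18(a_0/b'+a_-R)d^{5/2}\varepsilon$. Now use $\mathsf H^2\le2\,\mathrm{TV}$. $\square$

**Summing the errors.** Put $\mathcal E(b)=\operatorname{mmse}\big((a_0^2+b^2)^{1/2}\big)$ for $b\ge0$, and $\mathcal E(b)=16d/B^2$ for $b<0$. This function is nonincreasing.

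Every interval $I=[b,b+g]$ used by the sampler satisfies

$$
\Delta_I\le\mathcal E(b-g)-\mathcal E(b+g).
$$

For $b\ge g$, this follows from $a_-^2\ge a_0^2+b^2-g^2\ge a_0^2+(b-g)^2$. The only other case is $b=0$. There it follows from $\operatorname{mmse}\le16d$ if $B=1$, and from $a_-^2\ge B^2/2$ if $B>1$.

Define $\kappa_j=h^2\big[\mathcal E((j-3)h)-\mathcal E((j+1)h)\big]$. Summing over the dyadic intervals of one length $g$ in $[(j-2)h,(j+1)h]$, and then over $j$, gives

$$
\sum_{|I|=g}\Delta_I\le\frac{2\kappa_j}{h^2},\qquad\sum_j\kappa_j\le\frac{64d}{N^2}\le64N. \tag{16}
$$

The *ideal step* draws $z=\rho w+\sqrt vZ$ and returns $P_{\tau\to(j+1)h}(z)$. Let $k_\infty$ be its density given $(y,w,\tau)$. If $(y,w)\sim\Pi_{jh}$, then $(y,z)\sim\Pi_\tau$, so the ideal step has output law exactly $\Pi_{(j+1)h}$.

**Lemma 4 (one resolution).** *If $(y,w)\sim\Pi_{jh}$, then for every resolution $n\le n_*$,*

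$$
\mathbb E\|k_n-k_\infty\|_1\le C(1+\kappa_j)/n.
$$

*Proof.* There are only polynomially many dyadic intervals in $d/\delta$, and every interval used has $b'\ge g_*$. If the exponent in $\varepsilon\le(\delta/d)^C$ is large, the terms $\varepsilon'$ contribute at most $1/n_*$ in total. We omit them.

*Step 1: comparing densities.* Fix $\tau$. List the intervals from right to left as $I_i=[b_i,b_{i-1}]$, $1\le i\le p$, and let $S_i=A_{I_i}\circ\dots\circ A_{I_1}$. Define probability densities

$$
f_i(y,w')=\Pi_{b_i}(y,S_iw')\,|\det DS_i(w')|,\qquad f_0=\Pi_{(j+1)h}.
$$

By (13), $\mathsf H(f_i,f_{i-1})\le|I_i|\sqrt{\Delta_{I_i}}$. The partition has at most $3n$ intervals of length $h/n$, and the others have total length at most $h/n$. By Cauchy–Schwarz and (16),

$$
\sum_i\mathsf H(f_i,f_{i-1})\le C\sqrt{\kappa_j/n}.
$$

Let $G=\{f_i\ge f_0/4\text{ for all }i\}$. Outside $G$, we have $\sum_i|\sqrt{f_i}-\sqrt{f_{i-1}}|\ge\sqrt{f_0}/2$. Minkowski's inequality gives

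$$
\int_{G^c}f_0\le C\kappa_j/n. \tag{17}
$$

Replacing $\hat\Pi$ by $\Pi$ in (5) changes $k_n$ by at most $18d\varepsilon$ in expected $L^1$ norm. Indeed, $(y,w')$ has density $f_p$ under the proposal, and

$$
\big|f_p\min\{4,\hat f_0/\hat f_p\}-\min\{4f_p,f_0\}\big|\le8|f_p-\hat f_p|+|f_0-\hat f_0|.
$$

Lemma 6(a) bounds the integral of the right side. We make this replacement.

Let $\chi_\tau(w|z)$ be the conditional density of $w$ given $y$ and $z=\rho w+\sqrt vZ$. By Bayes' rule,

$$
\Pi_{jh}\,k_\infty=f_0\,\chi_\tau\big(w\,|\,P_{(j+1)h\to\tau}w'\big),\qquad
\Pi_{jh}\,k_n=\min\{f_0,4f_p\}\,\chi_\tau\big(w\,|\,S_pw'\big).
$$

On $G$ the minimum equals $f_0$. Interpolate between the two conditioning points through $P_{b_i\to\tau}S_iw'$, and use $f_0\le4f_{i-1}$ in the $i$th term. This gives

$$
\mathbb E_{y,w}\|k_n-k_\infty\|_1\le2\int_{G^c}f_0+4\sum_iD_\tau(I_i), \tag{18}
$$

where, for $I=[b,b']$,

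$$
D_\tau(I)=\mathbb E_{(y,u)\sim\Pi_{b'}}\big\|\chi_\tau(\cdot|P_{b\to\tau}A_Iu)-\chi_\tau(\cdot|P_{b\to\tau}P_{b'\to b}u)\big\|_1 .
$$

For $j=2$, $\chi_\tau$ does not depend on $z$, and the proof is complete. Assume $j\ge3$.

*Step 2: averaging over $\tau$.* The laws $\chi_\tau(\cdot|z)$ form an exponential family with natural parameter $\rho z/v$ and mean $\rho z+jhv\,m_\tau^y(z)$. By Pinsker's inequality, their squared $L^1$ distance is at most their symmetrized divergence:

$$
\|\chi_\tau(\cdot|z)-\chi_\tau(\cdot|z')\|_1^2\le\frac{\rho^2}v\|z-z'\|^2+\tau\big\langle z-z',m_\tau^y(z)-m_\tau^y(z')\big\rangle. \tag{19}
$$

Take $z=P_{b\to\tau}u$ and $z'=P_{b\to\tau}u'$, with $b,u,u'$ fixed. Since $v\ge1/j$, the first term is at most $j\|u-u'\|^2$.

The second term equals $\frac\tau2\frac d{d\tau}\|z-z'\|^2$, which is nonnegative. Its integral over the range of $\tau$ below $b$ is at most $\frac{jh}2\|u-u'\|^2$. As $\tau$ has density $1/h$,

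$$
\mathbb E_\tau\Big[\mathbf 1_{\{\tau\le b\}}\big\|\chi_\tau(\cdot|P_{b\to\tau}u)-\chi_\tau(\cdot|P_{b\to\tau}u')\big\|_1\Big]\le\sqrt{2j}\,\|u-u'\|. \tag{20}
$$

*Step 3: summing.* A fixed dyadic interval $I=[b,b']$ is used only if $\tau\le b$, and it satisfies $b'\ge jh/3$. By (14) and (20), its expected contribution to (18) is at most $Cg\sqrt{g\Delta_I/h}$, where $g=|I|$.

There are $3h/g$ intervals of length $g$. By Cauchy–Schwarz and (16), they contribute at most $C(g/h)\sqrt{\kappa_j}$. Summing over dyadic $g\le h/n$ gives $C\sqrt{\kappa_j}/n$.

For the leftmost interval, (14) bounds the expected displacement by $2Rg_*$. The right side of (19) is at most $(j+\tau^2R^2)\|z-z'\|^2$. This interval therefore contributes $O(1/n_*)$ when $C_1$ is large.

Combining these bounds with (17) proves the lemma. $\square$

**Completing the proof.** The points stored by Algorithm 1 form a unit-rate Poisson process on the region under the graphs of the functions $4Q_n$, with times in $[0,\Lambda]$. Extend it to all locations, heights and times.

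The earliest point under $k_\infty$ has location distributed as $k_\infty$. Call this location the *ideal output*. The earliest point under $\max\{k_n,k_\infty\}$ arrives by time $\Lambda$ with probability at least $1-e^{-\Lambda}$. It lies under both graphs with probability at least $1-\|k_n-k_\infty\|_1$. For an input with law $\Pi_{jh}$, Lemma 4 gives

$$
\mathbb P(\text{report at resolution }n\ne\text{ideal output})\le C(1+\kappa_j)/n. \tag{21}
$$

Which launch of step $j$ is its last depends only on earlier steps. The randomness of that launch is therefore fresh. Use it to run the chain of ideal outputs, which has the exact laws $\Pi_{jh}$.

Let $n_j$ be the first resolution from which all reports of step $j$, on the ideal input, equal the ideal output. Set $n_j=2n_*$ if there is none. By (21),

$$
\mathbb En_j\le1+\sum_{n=1,2,4,\dots,n_*}2n\cdot\frac{C(1+\kappa_j)}n\le CL(1+\kappa_j).
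$$

By (16) and (21), all $n_j\le n_*$ except with probability $CN/n_*$. On this event, induction on $j$ shows that Algorithm 2 returns the final ideal output.

Resolution $n$ reports within $CnL$ rounds of its launch. The last launch of step $j+1$ thus follows that of step $j$ by at most $Cn_jL$ rounds. The phase ends within

$$
CL\Big(n_*+\sum_jn_j\Big)
$$

rounds, and $\mathbb E\sum_jn_j\le CNL$ by (16).

Abort a phase, with an arbitrary output, if it exceeds $C'NL^3/\delta$ rounds or if a Poisson count exceeds $C'L$. By Markov's inequality and Poisson tails, suitable constants make the total failure probability of a phase an arbitrarily small multiple of $\delta/L$.

At most $N$ steps are live at once. Each holds $O(L^2)$ points and evaluates them at $O(L)$ resolutions. A round therefore contains $O(NL^3)$ calls.

After the first phase the level is at least $1$, and each later phase multiplies it by $\sqrt2$. There are $O(L)$ phases, and all levels stay below $2d$. The reverse diffusion is Markov, so the average total variation errors of the phases add. The final Gaussian bridge is exact. This proves the theorem. $\square$

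## B Additional Technical Results

The first lemma is standard. Part (a) is the soft-covering argument [19].

**Lemma 5.** *In the setting of Appendix A.1, let $\mathcal C$ consist of $M=\lceil(1+\theta^2)^{k/2}\rceil$ independent standard Gaussians in $\mathbb R^k$, where $\theta\in[2a_0,3a_0]$.*

*(a) For $0\le a\le\theta-\omega/2$, the expected total variation distance between $M^{-1}\sum_{x\in\mathcal C}\mathcal N(ax,I)$ and $\mathcal N(0,(1+a^2)I)$ is negligible.*

*(b) For a fixed unit vector $e$, with high probability $|\max_{x\in\mathcal C}\langle e,\bar x\rangle-\varrho(\theta)|\le\omega/10$.*

*Proof.* (a) At $\zeta=ax+Z$, the log-likelihood ratio of $\mathcal N(ax,I)$ to $\mathcal N(0,(1+a^2)I)$ is

$$
\imath=\frac k2\log(1+a^2)+\frac{\|\zeta\|^2}{2(1+a^2)}-\frac{\|Z\|^2}2 .
$$

The first term is at most $\log M-2c'k\omega$. By chi-square concentration, $\mathbb P(\imath>\log M-c'k\omega)$ is negligible.

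Split each likelihood ratio according to whether it exceeds $Me^{-c'k\omega}$. The large parts contribute at most twice the preceding probability to the expected $L^1$ distance. The small parts are independent, and their second moment under $\mathcal N(0,(1+a^2)I)$ is at most $Me^{-c'k\omega}$. Their centered average contributes at most $e^{-c'k\omega/2}$.

(b) For $t$ in a compact subset of $(0,1)$, a spherical cap satisfies $\mathbb P(\langle e,\bar x\rangle\ge t)=(1-t^2)^{k/2}e^{O(\log k)}$. Also $1-\varrho(\theta)^2=(1+\theta^2)^{-1}$.

The expected number of codewords in the cap is thus at most $e^{-c'k\omega}$ for $t=\varrho(\theta)+\omega/10$, and at least $e^{c'k\omega}$ for $t=\varrho(\theta)-\omega/10$. A union bound handles the first cap and independence handles the second. $\square$

**Lemma 6.** *For an $\varepsilon$-accurate model and $a,a'\in[0,2d]$:*

*(a) $\mathrm{TV}\big((\hat\Phi_{a\to a'})_\#q_a,q_{a'}\big)\le d\varepsilon$.*

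*(b) If $a'\le a$, then $\mathbb E_{q_a}\|\hat\Phi_{a\to a'}-\Phi_{a\to a'}\|\le18d^{5/2}\varepsilon$.*

*Proof.* Put $e_s=\hat m_s-m_s$. By the continuity equation, the derivative in $s$ of $(\hat\Phi_{s\to a})_\#q_s$ is the pushforward of $\operatorname{div}(q_se_s)$. The distance in (a) is therefore at most

$$
\frac12\int_0^{2d}\mathbb E_{q_s}\big|\operatorname{div}e_s+\langle e_s,\nabla\log q_s\rangle\big|\,ds.
$$

Since $\mathbb E\|\nabla\log q_s\|^2\le d$, Cauchy–Schwarz and (2) give (a).

For (b), monotonicity of $m_s$ bounds the distance between the two trajectories by the integral of $\|e_s\|$ along the model trajectory. By (a) and $\|e_s\|\le2R$, its expectation is at most $\sqrt{2d}\,\varepsilon+4Rd^2\varepsilon$. $\square$

Along the reverse SDE, the denoiser is a martingale, so its mean-square increment equals the drop in mmse. The last lemma shows that the increment along the ODE is no larger.

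**Lemma 7.** *Let $0<a<a'$, $\zeta_a\sim q_a$ and $\zeta_s=\Phi_{a\to s}(\zeta_a)$. Then*

$$
\mathbb E\|m_{a'}(\zeta_{a'})-m_a(\zeta_a)\|^2\le\operatorname{mmse}(a)-\operatorname{mmse}(a').
$$

*Proof.* Write $m_s$ for $m_s(\zeta_s)$, and put $\phi(s)=\mathbb E\langle m_a,m_s\rangle$. For $s\ge a$, regard $m_a$ as a function of $\zeta_s$ and integrate by parts under $q_s$:

$$
\mathbb E\langle m_a,sm_s-\zeta_s\rangle=-a\,\mathbb E\operatorname{tr}(\Sigma_aD\Phi_{s\to a})\ge-a\,\mathbb E\operatorname{tr}\Sigma_a=\mathbb E\langle m_a,am_a-\zeta_a\rangle.
$$

The inequality holds because $\Sigma_a\succeq0$ and $\|D\Phi_{s\to a}\|\le1$.

Since $\zeta_s-\zeta_a=\int_a^sm_t\,dt$, we obtain $s\phi(s)-a\phi(a)\ge\int_a^s\phi$. For $F(s)=\int_a^s(\phi-\phi(a))$, this reads $sF'(s)\ge F(s)$. Thus $F(s)/s$ is nondecreasing and starts at zero. It follows that $F\ge0$, and then that $\phi(s)\ge\phi(a)$. Hence

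$$
\mathbb E\|m_{a'}-m_a\|^2\le\mathbb E\|m_{a'}\|^2-\mathbb E\|m_a\|^2=\operatorname{mmse}(a)-\operatorname{mmse}(a').\qquad\square
$$
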